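\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Gittins index for multistage jobs \\
from the indexes of the stages alone}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
A multistage job passes through a sequence of stages, and the scheduler sees
the current stage and the service attained in it. When the sequence is fixed,
the Gittins index of the job is known to satisfy a recursion. Its input is the
Gittins index of the current stage together with the service time
distributions of the later ones. We show that the distributions are not needed.
Consider a job with finitely many stages, independent service times with finite
means, and any terminating Markovian routing, feedback included. We give an
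explicit formula for its Gittins index, with or without discounting, in terms of
the routing probabilities and the Gittins indexes of the stages, each regarded
as a function of the attained service. The formula rests on a Volterra equation
whose kernel is the minimum of the index over an interval. The same equation
yields an inversion formula that recovers a service time distribution from its
index function. We also prove that the index of the job is monotone in the
indexes of its stages. For every routing matrix, we determine exactly how much
it can drop, in the worst case, when the stage indexes drop by at most given
factors.
\end{abstract}

\newpage

\section{Introduction}
\label{sec:intro}

Consider a single server that may preempt its jobs and does not know their
remaining service times. Each job generates holding costs at a constant rate
until it is completed. In the {\em open} version of the scheduling problem, jobs
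arrive in a Poisson stream and the average cost is to be minimized. In the
{\em closed} version, all jobs are present from the start and the criterion is
the expected total, or discounted, cost. In both versions it is optimal to serve
a job with the highest {\em Gittins index} \cite{Git89,Git11,Scu21}. The index
is proportional to the holding cost rate, which we therefore set equal to~$1$.

For an ordinary job with service time $S$ and attained service (or {\em age})
$a$, the undiscounted index is
\begin{equation}
G(a) = \sup_{\Delta > 0}
\frac{P\{S - a \le \Delta \mid S > a\}}{E[\min\{S - a,\Delta\} \mid S > a]}.
\label{eq:intro-single}
\end{equation}
We call $a \mapsto G(a)$ the {\em index function} of $S$.

\subsection{Multistage jobs}
\label{subsec:multistage}

Scully, Harchol-Balter and Scheller-Wolf \cite{Scu18} introduced
{\em multistage jobs}. The state of such a job is a pair $(j,a)$, where $j$ is
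the current stage and $a$ the age of that stage. Let $G(j,a)$ denote the index
of the job in this state, and let $G_j$ be the index function of the service
time $S_j$ of stage $j$. They asked, in effect, whether $G(j,a)$ can be obtained
by combining the indexes of the stages. They observed that one index value per
stage is not enough, and composed auxiliary {\em single-job profit (SJP)
functions} instead.

Aalto \cite{Aal21} took up the question for {\em sequential} jobs, which visit
stages $1,\ldots,J$ in this order. He proposed the recursion $G(j,a) = g_J$,
where
\begin{equation}
g_j = G_j(a), \qquad
g_k = \sup_{\Delta \ge 0}
\frac{P\{S_k \le \Delta\}}{\frac{1}{g_{k-1}} + E[\min\{S_k,\Delta\}]},
\quad j < k \le J.
\label{eq:known}
\end{equation}
His main theorem proves it for $J = 2$ and monotone hazard rates, and the
general case is stated as a conjecture. The recursion for general sequential
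jobs was then established by Aalto and Scully \cite{Aal22}. For nonsequential
jobs, they concluded that it is better to work with the SJP functions.

Recursion (\ref{eq:known}) answers the question only in part. The current stage
enters through its index, but every later stage enters through its distribution.
The recursion does not tell whether $G_1,\ldots,G_J$ determine $G(j,a)$. Nor
does it tell whether a job whose stages have higher indexes has a higher index
itself.

\subsection{Contribution and structure of the paper}
\label{subsec:contribution}

We settle both questions for arbitrary service time distributions with finite
means, for arbitrary terminating Markovian routing among finitely many stages,
and for any discount rate $\alpha \ge 0$. The model is given in
Section~\ref{sec:model}.

To show the form of the answer, take two stages in sequence and $\alpha = 0$.
Put
\[
Y_2(t,\Delta) = 1 + \sum_{n=1}^\infty \;
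\int_{t = t_0 < t_1 < \cdots < t_n < \Delta} \;
\prod_{i=1}^n \Big( \min_{t_{i-1} \le s \le t_i} G_2(s) \Big)
\, dt_1 \cdots dt_n .
\]
Then
\begin{equation}
G(1,a) = \sup_{\Delta}
\frac{Y_2(0,\Delta) - 1}
{\frac{Y_2(0,\Delta)}{G_1(a)} + \int_0^\Delta Y_2(t,\Delta) \, dt},
\label{eq:intro-new}
\end{equation}
where $\Delta$ runs over the domain of $G_2$. Only Gittins indexes appear on the
right hand side.

Section~\ref{sec:single} studies the series $Y$ for a single stage. It ends with
an {\em inversion formula} (Theorem~\ref{thm:inversion}), which gives the
distribution of $S$ in terms of its index function. The inversion is not local,
since the index on an initial interval does not determine the distribution on
that interval (Example~\ref{ex:nonlocal}).

Section~\ref{sec:multi} contains the main result, Theorem~\ref{thm:main}, which
is the general version of (\ref{eq:intro-new}). It allows random routing,
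feedback and discounting. For sequential jobs it reduces to a recursion of the
same shape as (\ref{eq:known}).

Section~\ref{sec:comparison} compares two jobs with the same routing. Suppose
that $\tilde G_k \ge z_k G_k$ for all stages $k$, where $0 < z_k \le 1$.
Theorem~\ref{thm:comparison} gives, for every routing matrix, the largest
constant $\kappa_j$ such that $\tilde G(j,a) \ge \kappa_j G(j,a)$ always holds.
If all $z_k = 1$, then $\kappa_j = 1$, so the composition is {\em monotone}. For
sequential jobs, $\kappa_j = z_j z_{j+1} \cdots z_J$. These bounds cannot be
read off from (\ref{eq:known}) term by term, because ordered index functions
may belong to distribution functions that cross (Example~\ref{ex:cross}).

Special cases are collected in Section~\ref{sec:special}, and
Section~\ref{sec:conclusions} concludes. The theorems are proved in
Appendices~\ref{app:inversion}--\ref{app:comparison}, and
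Appendix~\ref{app:examples} contains the examples.

\subsection{Related work}
\label{subsec:related}

The closest papers are \cite{Scu18,Aal21,Aal22}. Our Lemma~\ref{lem:sjp} is the
SJP composition law of \cite{Scu18}, which is stated there for acyclic routing
without discounting. Its extension to feedback and discounting is routine, and
we prove it for completeness. The new steps are to express the SJP function of a
stage through its index function and to derive inequalities from that
expression. Queues with feedback and nonpreemptive stages go back to Klimov
\cite{Kli74}. The single-stage index (\ref{eq:intro-single}) and the
corresponding optimal stopping ages are studied in \cite{Aal09,Aal11}.

Our starting point, Lemma~\ref{lem:basic}, is a version of a well-known fact:
the expected reward of a bandit is unchanged when its reward rate is replaced by
the running minimum of its index. This underlies Weber's prevailing charges
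\cite{Web92}, the continuous-time theory of El~Karoui and Karatzas \cite{ElK94},
and the representation theorem of Bank and El~Karoui \cite{Ban04}. In those
works the process is given and the index is sought. We read the identity in the
opposite direction, as a linear equation for the unknown survival function.

Related inverse problems have been solved in other settings. Ephremidze
\cite{Eph96} and Ephremidze and Fujii \cite{Eph08} showed that a function, or a
measure, on the circle is determined by its one-sided maximal function. The
index (\ref{eq:intro-single}) is a one-sided maximal function too, but its
reference measure $P\{S > t\} \, dt$ is itself unknown. Klimmek \cite{Kli13}
uses allocation indexes in inverse optimal stopping problems for diffusions. We
are not aware of an earlier inversion formula or comparison theorem for the
index functions of general service time distributions.

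\section{Multistage jobs with general routing and discounted costs}
\label{sec:model}

A job has stages $1,\ldots,J$. When a visit to stage $j$ ends, the job moves to
stage $k$ with probability $q_{jk}$ and is completed with probability
$c_j = 1 - \sum_k q_{jk}$. Write $Q = (q_{jk})$ and $c = (c_j)$. We assume that
the routing terminates, that is, $Q^n \to 0$. A stage may be visited several
times. The job is {\em sequential} if $q_{j,j+1} = 1$ for $j < J$ and $c_J = 1$.

The service time of each visit to stage $j$ is distributed as $S_j$, where
$S_j > 0$ and $E[S_j] < \infty$. These times are independent of each other and
of the routing. Their distributions may have atoms and singular parts. The
possible ages in stage $j$ form the interval $[0,\omega_j)$, where
\[
\omega_j = \sup\{t : P\{S_j > t\} > 0\} \in (0,\infty].
\]

Fix a discount rate $\alpha \ge 0$, with $\alpha = 0$ for undiscounted costs.
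For $t \in [0,\omega_j]$, let
\[
u_j(t) = e^{-\alpha t} P\{S_j > t\}, \quad
p_j(t) = E[e^{-\alpha S_j} 1_{\{S_j \le t\}}], \quad
w_j(t) = \int_0^t u_j(s) \, ds,
\]
so that $u_j(\omega_j) = 0$. Computing $E[e^{-\alpha \min\{S_j,t\}}]$ in two ways
gives
\begin{equation}
u_j(t) + p_j(t) + \alpha w_j(t) = 1.
\label{eq:balance}
\end{equation}
The index function of stage $j$ is
\begin{equation}
G_j(a) = \sup_{a < b \le \omega_j} \frac{p_j(b) - p_j(a)}{w_j(b) - w_j(a)},
\quad 0 \le a < \omega_j,
\label{eq:Gj}
\end{equation}
which agrees with (\ref{eq:intro-single}) for $\alpha = 0$. It may take the
value $\infty$.

Now let the job be in state $(j,a)$. A {\em stopping rule} chooses an age limit
$b \in (a,\omega_j]$ for the current visit. At the start of each later visit, say
to stage $k$, it chooses a limit in $[0,\omega_k]$ as a measurable function of
the history. Service continues until the job is completed or some visit reaches
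its limit without ending. Let $\sigma$ be the amount of service given and $C$
the event that the job is completed. The Gittins index of the job is
\begin{equation}
G(j,a) = \sup \frac{E[e^{-\alpha\sigma} 1_C]}{E[\int_0^\sigma e^{-\alpha t} \, dt]},
\label{eq:Gja}
\end{equation}
where the supremum is over all stopping rules.

The assumptions of this section are in force throughout. We use the conventions
$1/\infty = 0$, $0/0 = 0$, and $y/0 = \infty$ for $y > 0$. Inequalities and
absolute values of vectors are componentwise.

\section{Volterra equation for a single stage}
\label{sec:single}

In this section we fix one stage and drop its subscript. Three lemmas lead to
the inversion formula in Theorem~\ref{thm:inversion}. For
$0 \le a \le t < \omega$ and $0 < g < \infty$, define
\[
\gamma(a,t) = \inf_{a \le s \le t} G(s), \qquad
b(a,g) = \inf\{s \in [a,\omega) : G(s) \le g\}.
\]
The infimum of an empty set of ages is taken to be $\omega$.

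\begin{lemma}
\label{lem:basic}
The index function has the following properties:
\begin{itemize}
\item[(i)]
$G$ and $\gamma$ are positive and lower semicontinuous, and the infimum defining
$\gamma$ is attained;
\item[(ii)]
$b(a,g)$ maximizes $p - g w$ on $[a,\omega]$;
\item[(iii)]
For every $a \in [0,\omega)$,
\begin{align}
p(\omega) - p(a) &= \int_a^\omega \gamma(a,t) u(t) \, dt,
\label{eq:rep-p} \\
u(a) &= \int_a^\omega (\alpha + \gamma(a,t)) u(t) \, dt.
\label{eq:rep-u}
\end{align}
\end{itemize}
\end{lemma}

\paragraph{Proof}
{\em (i)}
The choice $b = \omega$ in (\ref{eq:Gj}) shows that $G > 0$. For fixed $b$, the
numerator in (\ref{eq:Gj}) is nonincreasing and right-continuous in $a$, hence
lower semicontinuous. The denominator is continuous and positive for $a < b$. So
every set $\{G > g\}$ is open in $[0,\omega)$, and $G$ attains its minimum on
compact intervals. If $\gamma(a,t) > g$, then $\{G > g\}$ contains a
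neighborhood of $[a,t]$. Thus $\gamma$ is lower semicontinuous as well.

\vskip 3pt
{\em (ii)}
The function $f = p - g w$ is upper semicontinuous on the compact interval
$[a,\omega] \subset [0,\infty]$, so it has a smallest maximizer $b$ there. By
(\ref{eq:Gj}), $G(t) > g$ if and only if $f(s) > f(t)$ for some $s > t$. Hence
$G > g$ on $[a,b)$, and $G(b) \le g$ if $b < \omega$. This means that
$b = b(a,g)$.

\vskip 3pt
{\em (iii)}
For $g \ge 0$, let
\[
\phi(g) = \max_{a \le t \le \omega} \big( p(t) - p(a) - g(w(t) - w(a)) \big).
\]
This function is convex and Lipschitz, and $\phi(0) = p(\omega) - p(a)$. For any
$s \in (a,\omega)$,
\[
0 \le \phi(g) \le \max\{ p(s) - p(a), \, 1 - g(w(s) - w(a)) \}.
\]
Letting $g \to \infty$ and then $s \downarrow a$ shows that $\phi(g) \to 0$. At
each $g > 0$ where $\phi$ is differentiable, (i) and (ii) give
\[
-\phi'(g) = w(b(a,g)) - w(a) = \int_a^\omega 1_{\{\gamma(a,t) > g\}} u(t) \, dt.
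\]
Integration over $g \in (0,\infty)$ proves (\ref{eq:rep-p}). By
(\ref{eq:balance}), we have
$u(a) = p(\omega) - p(a) + \alpha(w(\omega) - w(a))$, and (\ref{eq:rep-u})
follows.
\hfill $\Box$
\vskip 6pt

Equation (\ref{eq:rep-u}) is a homogeneous Volterra equation for $u$. Its kernel
is in general unbounded, and there is no boundary value at $\omega$ from which
to solve it. We therefore cut it off at an age $\Delta$. Write
\[
(L_\Delta f)(a) = \int_a^\Delta (\alpha + \gamma(a,t)) f(t) \, dt.
\]

\begin{definition}
\label{def:Y}
For $0 \le a \le \Delta < \omega$, let
$Y(a,\Delta) = \sum_{n \ge 0} (L_\Delta^n 1)(a)$, that is,
\begin{equation}
Y(a,\Delta) = 1 + \sum_{n=1}^\infty \;
\int_{a = t_0 < t_1 < \cdots < t_n < \Delta} \;
\prod_{i=1}^n (\alpha + \gamma(t_{i-1},t_i)) \, dt_1 \cdots dt_n .
\label{eq:Y}
\end{equation}
In addition, let
\begin{equation}
A(\Delta) = \int_0^\Delta \gamma(0,t) \frac{Y(t,\Delta)}{Y(0,\Delta)} \, dt,
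\qquad
B(\Delta) = \int_0^\Delta \frac{Y(t,\Delta)}{Y(0,\Delta)} \, dt.
\label{eq:AB}
\end{equation}
\end{definition}

These quantities depend only on $\alpha$ and on the values of $G$ in
$[0,\Delta)$. Call $b \in [0,\omega)$ a {\em record age} if $G(b) \le G(t)$ for
all $t \le b$. By lower semicontinuity, $b(0,g)$ is either a record age or
equal to $\omega$.

\begin{lemma}
\label{lem:Y}
Let $0 \le \Delta < \omega$.
\begin{itemize}
\item[(i)]
$Y(\cdot,\Delta)$ is bounded and solves $f = 1 + L_\Delta f$. If $f$ is a bounded
Borel function on $[0,\Delta]$ and $f \le \eta + L_\Delta f$ for a constant
$\eta$, then $f \le \eta Y(\cdot,\Delta)$. If $f = \eta + L_\Delta f$, then
$f = \eta Y(\cdot,\Delta)$;
\item[(ii)]
$Y(0,\Delta)$ is nondecreasing in $\Delta$ and tends to $\infty$ as
$\Delta \uparrow \omega$;
\item[(iii)]
If $b$ is a record age and $0 \le a \le b \le \Delta$, then
\begin{equation}
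p(b) - p(a) = \int_a^b \gamma(a,t) u(t) \, dt
\label{eq:record-p}
\end{equation}
and
\begin{equation}
Y(0,b) = \frac{1}{u(b)}, \qquad \frac{Y(a,\Delta)}{Y(0,\Delta)} = u(a).
\label{eq:record-Y}
\end{equation}
\end{itemize}
\end{lemma}

\paragraph{Proof}
{\em (i)}
Let $\epsilon = \int_\Delta^\omega \gamma(0,t) u(t) \, dt \in (0,1]$. Since
$\gamma(a,t) \ge \gamma(0,t)$ and $u \le 1$, Equation~(\ref{eq:rep-u}) gives
\[
L_\Delta u \le u - \epsilon \le (1 - \epsilon) u \quad \hbox{on $[0,\Delta]$}.
\]
On this interval $u \ge u(\Delta) > 0$, so every bounded $f$ satisfies
\[
|L_\Delta^n f| \le (1 - \epsilon)^n \sup|f| / u(\Delta).
\]
Hence the series (\ref{eq:Y}) converges uniformly and solves the equation.
Iterating $f \le \eta + L_\Delta f$ gives
$f \le \eta \sum_{i < n} L_\Delta^i 1 + L_\Delta^n f$, and we let $n \to \infty$.
In the case of equality, apply this to both $f$ and $-f$.

\vskip 3pt
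{\em (ii)}
By monotone convergence, $(L_\Delta^n 1)(0)$ increases to $(L_\omega^n 1)(0)$ as
$\Delta \uparrow \omega$. By (\ref{eq:rep-u}),
$(L_\omega^n 1)(0) \ge (L_\omega^n u)(0) = u(0) = 1$ for every $n$. So the sum
over $n$ tends to $\infty$.

\vskip 3pt
{\em (iii)}
As $b$ is a record age, $\gamma(a,t) = \gamma(b,t)$ whenever $a \le b \le t$.
Subtracting (\ref{eq:rep-p}) at $b$ from (\ref{eq:rep-p}) at $a$ gives
(\ref{eq:record-p}). The same subtraction in (\ref{eq:rep-u}), and in the
equation of part (i), shows that both $f = u$ and $f = Y(\cdot,\Delta)$ satisfy
$f = f(b) + L_b f$ on $[0,b]$. By (i),
\[
u(a) = u(b) Y(a,b), \qquad Y(a,\Delta) = Y(b,\Delta) Y(a,b).
\]
Together with $u(0) = 1$, these prove (\ref{eq:record-Y}).
\hfill $\Box$
\vskip 6pt

At a record age $\Delta$, Lemma~\ref{lem:Y}(iii) gives
$(A(\Delta),B(\Delta)) = (p(\Delta),w(\Delta))$. At other ages the two pairs
generally differ. The next lemma shows that they nevertheless produce the same
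SJP function
\begin{equation}
V(x) = \max_{0 \le t \le \omega} \big( x p(t) - w(t) \big), \quad x \ge 0.
\label{eq:V}
\end{equation}

\begin{lemma}
\label{lem:AB}
The functions $A$ and $B$ have the following properties:
\begin{itemize}
\item[(i)]
They are nondecreasing, and they converge to $p(\omega) \le 1$ and $w(\omega)$,
respectively, as $\Delta \uparrow \omega$;
\item[(ii)]
For every $x \ge 0$,
\begin{equation}
V(x) = \sup_{0 \le \Delta < \omega} \big( x A(\Delta) - B(\Delta) \big).
\label{eq:V-index}
\end{equation}
\end{itemize}
\end{lemma}

\paragraph{Proof}
Consider the continuous curve
\[
\Gamma(s) = \Big( \int_0^s \gamma(0,t) u(t) \, dt, \; w(s) \Big),
\quad 0 \le s \le \omega.
\]
If $s$ is a record age or $s = \omega$, then $\Gamma(s) = (p(s),w(s))$ by
(\ref{eq:record-p}) or (\ref{eq:rep-p}). We first locate
$(A(\Delta),B(\Delta))$ on this curve. For $\Delta = 0$ it equals $\Gamma(0)$.

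Let $0 < \Delta < \omega$ and $g = \gamma(0,\Delta)$. This number is positive,
and it is finite by (\ref{eq:rep-p}). Put
\[
b = b(0,g), \qquad b' = \inf\{t \in [0,\omega) : G(t) < g\}.
\]
Then $b \le \Delta \le b'$, and $\gamma(0,t) = g$ for $b \le t < b'$. By lower
semicontinuity, $b$ is a record age, and $b'$ is a record age or $\omega$.
Using (\ref{eq:record-Y}) on $[0,b]$, we get
\[
\begin{split}
& (A(\Delta),B(\Delta)) = \Gamma(b) + \ell \cdot (g,1), \quad \hbox{where }
\ell = \int_b^\Delta \frac{Y(t,\Delta)}{Y(0,\Delta)} \, dt \ge 0, \\
& \Gamma(s) = \Gamma(b) + (w(s) - w(b)) \cdot (g,1), \quad b \le s \le b'.
\end{split}
\]
The equation for $Y(\cdot,\Delta)$, evaluated at $0$, reads
\begin{equation}
A(\Delta) + \alpha B(\Delta) = 1 - \frac{1}{Y(0,\Delta)}.
\label{eq:A-plus-B}
\end{equation}
Moreover, $1/Y(0,\Delta) \ge u(b')$. This is trivial for $b' = \omega$ and
follows otherwise from $Y(0,\Delta) \le Y(0,b') = 1/u(b')$. By
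(\ref{eq:balance}), therefore,
$A(\Delta) + \alpha B(\Delta) \le p(b') + \alpha w(b')$, which means that
$\ell \le w(b') - w(b)$. We conclude that
\begin{equation}
(A(\Delta),B(\Delta)) = \Gamma(s(\Delta))
\quad \hbox{for some $s(\Delta) \in [b,b']$}.
\label{eq:on-curve}
\end{equation}
In particular, this point is a convex combination of $(p(b),w(b))$ and
$(p(b'),w(b'))$.

\vskip 3pt
{\em (i)}
By (\ref{eq:A-plus-B}) and (\ref{eq:on-curve}),
\[
\int_0^{s(\Delta)} (\alpha + \gamma(0,t)) u(t) \, dt = 1 - \frac{1}{Y(0,\Delta)}.
\]
The integrand is positive on $[0,\omega)$, and its total integral is $1$ by
(\ref{eq:rep-u}). By Lemma~\ref{lem:Y}(ii), $s(\Delta)$ is thus nondecreasing
and tends to $\omega$. Both coordinates of $\Gamma$ are nondecreasing, so the
claim follows.

\vskip 3pt
{\em (ii)}
The convex combination above shows that $x A(\Delta) - B(\Delta) \le V(x)$.
For the converse, the case $x = 0$ is covered by $\Delta = 0$. For $x > 0$, the
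maximum in (\ref{eq:V}) is attained at $b(0,1/x)$ by
Lemma~\ref{lem:basic}(ii). If this is a record age, take it as $\Delta$.
Otherwise it equals $\omega$, and we let $\Delta \uparrow \omega$ and use (i).
\hfill $\Box$
\vskip 6pt

\begin{theorem}
\label{thm:inversion}
(Inversion formula) \\
Let $\alpha \ge 0$, and let $S > 0$ have a finite mean. Then, for every
$a \in [0,\omega)$,
\begin{equation}
P\{S > a\} = e^{\alpha a} \lim_{\Delta \uparrow \omega}
\frac{Y(a,\Delta)}{Y(0,\Delta)}.
\label{eq:inversion}
\end{equation}
In particular, for a given $\alpha$, the index function determines the
distribution of $S$.
\end{theorem}

\paragraph{Proof}
See Appendix~\ref{app:inversion}.
\hfill $\Box$

\section{Gittins index for multistage jobs}
\label{sec:multi}

We return to the whole job and write $A_k$, $B_k$ and $V_k$ for the functions
of stage $k$. The following lemma adapts \cite[Corollary~4.5]{Scu18} to our
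model.

\begin{lemma}
\label{lem:sjp}
Let $r > 0$.
\begin{itemize}
\item[(i)]
The equations
\begin{equation}
x_j = c_j r + \sum_{k=1}^J q_{jk} V_k(x_k), \quad j = 1,\ldots,J,
\label{eq:fixed-point}
\end{equation}
have a unique solution $x(r)$ in $[0,\infty)^J$. It lies in $[0,r]^J$ and is the
limit of successive substitutions started from $0$;
\item[(ii)]
For every state $(j,a)$,
\begin{equation}
r \, G(j,a) > 1 \quad \Longleftrightarrow \quad x_j(r) > \frac{1}{G_j(a)}.
\label{eq:criterion}
\end{equation}
\end{itemize}
\end{lemma}

\paragraph{Proof}
{\em (i)}
Let $\Psi(x)$ be the right hand side of (\ref{eq:fixed-point}). By (\ref{eq:V}),
each $V_k$ is nondecreasing and $1$-Lipschitz, with $V_k(0) = 0$. So $\Psi$ maps
each of the sets $[0,\infty)^J$ and $[0,r]^J$ into itself, and
$|\Psi^n(x) - \Psi^n(x')| \le Q^n |x - x'|$. Since $Q^n \to 0$, a power of $\Psi$
is a contraction, and the claim follows.

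\vskip 3pt
{\em (ii)}
Suppose that service costs $1$ per unit time and that completing the job pays
$r$, both discounted at rate $\alpha$. Consider the moment when a visit to stage
$j$ has ended but the next routing step has not yet been seen. We claim that the
best expected profit from that moment on is $\Psi^{n+1}(0)_j$ if at most $n$
further visits may be served.

For $n = 0$, the profit is $c_j r$. Let $n \ge 1$, and suppose that the next
stage is $k$. By induction and independence, the best profit after that visit
ends is $v_k = \Psi^n(0)_k$, whatever the history. The limit $t$ is therefore
worth $v_k p_k(t) - w_k(t)$, and the best limit is worth $V_k(v_k)$. Averaging
over the routing step proves the claim.

Cutting off an arbitrary rule after $n$ visits lowers its expected profit by at
most $r \sum_k (Q^{n+1})_{jk}$, which tends to $0$. Hence $x_j(r)$ is the
supremum of the expected profit without any bound on the number of visits. It
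follows that, in state $(j,a)$, the supremum of
$r E[e^{-\alpha\sigma} 1_C] - E[\int_0^\sigma e^{-\alpha t} \, dt]$ over the
rules with first limit $b$ equals
\[
\frac{x_j(r) (p_j(b) - p_j(a)) - (w_j(b) - w_j(a))}{u_j(a)}.
\]
By (\ref{eq:Gja}), this is positive for some $b$ if and only if $r G(j,a) > 1$.
By (\ref{eq:Gj}), it is positive for some $b$ if and only if
$x_j(r) > 1/G_j(a)$.
\hfill $\Box$
\vskip 6pt

For $d \in [0,1]^J$ and $t \in [0,\infty)^J$, let $D = \mathrm{diag}(d)$ and
define the vectors
\begin{equation}
\Phi(d) = (I - QD)^{-1} c, \qquad \Theta(d,t) = (I - QD)^{-1} Q t.
\label{eq:Phi}
\end{equation}
Here $(I - QD)^{-1} = \sum_{n \ge 0} (QD)^n$ is nonnegative, continuous and
nondecreasing in $d$. The function $\Phi_j$ is the joint generating function of
the numbers of visits that the job makes to the various stages after a visit to
stage $j$. In particular, $\Phi_j(d) > 0$ if all $d_k > 0$.

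\begin{theorem}
\label{thm:main}
(The index of a job from the indexes of its stages) \\
Consider a multistage job as in Section~\ref{sec:model} and any $\alpha \ge 0$.
Let $A_k$ and $B_k$ be computed from $G_k$ by (\ref{eq:Y}) and (\ref{eq:AB}).
Then the following hold in every state $(j,a)$.
\begin{itemize}
\item[(i)]
With $d_k = A_k(\Delta_k)$ and $t_k = B_k(\Delta_k)$,
\begin{equation}
G(j,a) = \sup_{\Delta_1,\ldots,\Delta_J}
\frac{\Phi_j(d)}{\frac{1}{G_j(a)} + \Theta_j(d,t)},
\label{eq:main}
\end{equation}
where $\Delta_k$ runs over $[0,\omega_k)$.
\item[(ii)]
Equivalently,
\[
\frac{1}{G(j,a)} = \inf\Big\{ r > 0 : x_j(r) > \frac{1}{G_j(a)} \Big\},
\]
where $x(r)$ is the unique nonnegative solution of
\[
x_i = c_i r + \sum_{k=1}^J q_{ik}
\sup_{0 \le \Delta < \omega_k} \big( x_k A_k(\Delta) - B_k(\Delta) \big),
\quad i = 1,\ldots,J.
\]
\item[(iii)]
If the job is sequential, then $G(j,a) = g_J$, where
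\begin{equation}
g_j = G_j(a), \qquad
g_k = \sup_{0 \le \Delta < \omega_k}
\frac{A_k(\Delta)}{\frac{1}{g_{k-1}} + B_k(\Delta)}, \quad j < k \le J.
\label{eq:main-sequential}
\end{equation}
\end{itemize}
\end{theorem}

\paragraph{Proof}
See Appendix~\ref{app:main}.
\hfill $\Box$
\vskip 6pt

For $\alpha = 0$ and $J = 2$, Equations~(\ref{eq:main-sequential}) and
(\ref{eq:A-plus-B}) give (\ref{eq:intro-new}). The proof of the theorem also
applies with $(p_k,w_k)$ on $[0,\omega_k]$ in place of $(A_k,B_k)$, if
(\ref{eq:V}) is used in place of (\ref{eq:V-index}). In that form, part (iii)
with $\alpha = 0$ is the known recursion (\ref{eq:known}).

\section{Comparison of multistage jobs}
\label{sec:comparison}

We now compare two jobs with the same routing matrix and the same discount
rate. Quantities of the second job carry a tilde. The key is an inequality for a
single stage.

\begin{lemma}
\label{lem:comparison}
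Let $0 < z \le 1$, and assume that $\tilde G(a) \ge z G(a)$ for all
$a < \min\{\omega,\tilde\omega\}$. Then $\tilde V(x) \ge V(zx)$ for all
$x \ge 0$.
\end{lemma}

\paragraph{Proof}
Let $x > 0$, $b = b(0,1/x)$ and $\tilde b = \tilde b(0,z/x)$. We first prove
that
\begin{equation}
\tilde u(\tilde b) \le \eta, \quad \hbox{where } \eta = u(b) + (1 - z) p(b).
\label{eq:key}
\end{equation}
This is clear if $\tilde b = \tilde\omega$, so let $\tilde b < \tilde\omega$.
Then $\tilde b$ is a record age of $\tilde G$. We also have $b \le \tilde b$,
because either $\tilde b \ge \omega$ or
$G(\tilde b) \le \tilde G(\tilde b)/z \le 1/x$.

Since $b$ is a record age of $G$ or equals $\omega$, Equation~(\ref{eq:record-p})
holds for all $a \le b$; in the latter case it is (\ref{eq:rep-p}). Together with
(\ref{eq:balance}), it gives
\[
\begin{split}
u(a) &= u(b) + (1 - z)(p(b) - p(a))
+ \int_a^b (\alpha + z \gamma(a,t)) u(t) \, dt \\
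&\le \eta + (\tilde L_b u)(a), \qquad 0 \le a \le b.
\end{split}
\]
Now Lemma~\ref{lem:Y}, applied to the second distribution, yields
\[
1 = u(0) \le \eta \tilde Y(0,b) \le \eta \tilde Y(0,\tilde b)
= \frac{\eta}{\tilde u(\tilde b)}.
\]
This proves (\ref{eq:key}). By (\ref{eq:balance}), it can be rewritten as
\begin{equation}
\tilde p(\tilde b) + \alpha \tilde w(\tilde b) \ge z p(b) + \alpha w(b).
\label{eq:key2}
\end{equation}

Put $U(x) = \tilde V(x/z)$. By Lemma~\ref{lem:basic}(ii), the maxima defining
$V(x)$ and $U(x)$ are attained at $b$ and $\tilde b$. So, whenever both convex
functions are differentiable at $x$,
\[
\begin{split}
& p(b) = V'(x), \qquad \; w(b) = x V'(x) - V(x), \\
& \tilde p(\tilde b) = z U'(x), \qquad \tilde w(\tilde b) = x U'(x) - U(x).
\end{split}
\]
Inserting these in (\ref{eq:key2}), we get
$(z + \alpha x)(U - V)'(x) \ge \alpha (U - V)(x)$ for almost all $x$. Thus the
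locally Lipschitz function $(U - V)(x)/(z + \alpha x)$ is nondecreasing. It
vanishes at $0$, so $U \ge V$.
\hfill $\Box$
\vskip 6pt

For $z \in (0,1]^J$, write $zd = (z_1 d_1,\ldots,z_J d_J)$ and define
\begin{equation}
\kappa_j(z) = z_j \inf_{d \in (0,1)^J} \frac{\Phi_j(zd)}{\Phi_j(d)}.
\label{eq:kappa}
\end{equation}
This constant depends on the routing but not on the service times or on
$\alpha$.

\begin{theorem}
\label{thm:comparison}
(Monotonicity and sharp stability) \\
Consider two multistage jobs as in Section~\ref{sec:model} with the same $Q$ and
$\alpha$. Let $z \in (0,1]^J$, and assume that $\tilde G_k(a) \ge z_k G_k(a)$ for
all $k$ and all $a < \min\{\omega_k,\tilde\omega_k\}$.
\begin{itemize}
\item[(i)]
In every state $(j,a)$ common to the two jobs,
\begin{equation}
\tilde G(j,a) \ge \kappa_j(z) \, G(j,a).
\label{eq:comparison}
\end{equation}
In particular, if all $z_k = 1$, then $\tilde G(j,a) \ge G(j,a)$.
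\item[(ii)]
For every $Q$, $\alpha$, $j$ and $z$, no constant larger than $\kappa_j(z)$ makes
(\ref{eq:comparison}) true for all such pairs of jobs and all ages $a$.
\item[(iii)]
With $n_k = ((I - Q)^{-1})_{kk}$, we have
$\kappa_j(z) \ge z_j \prod_{k=1}^J z_k^{n_k}$. For sequential jobs,
$\kappa_j(z) = z_j z_{j+1} \cdots z_J$.
\end{itemize}
\end{theorem}

\paragraph{Proof}
See Appendix~\ref{app:comparison}.
\hfill $\Box$

\section{Special cases}
\label{sec:special}

In this section $\alpha = 0$. The first two cases show that
Theorem~\ref{thm:inversion} contains the classical inversion formulas for the
hazard rate and for the mean residual life.

\subsection{Stages with a decreasing index}

Let $G$ be nonincreasing, as it is for a decreasing hazard rate \cite{Aal09}.
Then $\gamma(a,t) = G(t)$, and (\ref{eq:Y}) and (\ref{eq:inversion}) become
\[
Y(a,\Delta) = \exp\Big( \int_a^\Delta G(t) \, dt \Big), \qquad
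P\{S > a\} = \exp\Big( -\int_0^a G(t) \, dt \Big).
\]
Every age is a record age. Hence $A(\Delta) = P\{S \le \Delta\}$ and
$B(\Delta) = E[\min\{S,\Delta\}]$, as in (\ref{eq:known}).

\subsection{Stages with an increasing index}

Let $G$ be nondecreasing, as it is for an increasing hazard rate \cite{Aal09}.
Then $\gamma(a,t) = G(a)$, and (\ref{eq:rep-u}) says that
$1/G(a) = E[S - a \mid S > a]$. The equation of Lemma~\ref{lem:Y}(i) is a linear
differential equation for $\int_a^\Delta Y(t,\Delta) \, dt$, and it gives
\begin{equation}
Y(a,\Delta) = 1 + G(a) \int_a^\Delta \exp\Big( \int_a^t G(s) \, ds \Big) dt.
\label{eq:Y-increasing}
\end{equation}
Since $Y(0,\Delta) \to \infty$, Equation~(\ref{eq:inversion}) becomes
\[
P\{S > a\} = \frac{G(a)}{G(0)} \exp\Big( -\int_0^a G(t) \, dt \Big).
\]
In this case $B = A/G(0)$ and $A \uparrow 1$. If all stages after stage $j$ of a
sequential job are of this kind, then (\ref{eq:main-sequential}) reduces to
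\[
\frac{1}{G(j,a)} = \frac{1}{G_j(a)} + \sum_{k > j} \frac{1}{G_k(0)}.
\]

\subsection{A single stage with feedback}

Let $J = 1$ and $q_{11} = \theta < 1$. Equation~(\ref{eq:fixed-point}) reads
$(1 - \theta) r = x - \theta V_1(x)$, and its right hand side is strictly
increasing in $x$. With $R = 1/G_1(a)$, Theorem~\ref{thm:main}(ii) gives
\[
\frac{1}{G(1,a)} = \inf_{0 \le \Delta < \omega_1}
\frac{(1 - \theta A_1(\Delta)) R + \theta B_1(\Delta)}{1 - \theta}.
\]
Here $\Phi_1(d) = (1 - \theta)/(1 - \theta d)$, so
$\kappa_1(z) = z(1 - \theta)/(1 - \theta z)$. For $z < 1$ this tends to $0$ as
$\theta \to 1$. Thus, when feedback is allowed, (\ref{eq:comparison}) does not
hold with any positive constant that depends only on $J$ and $z$.

\section{Conclusions}
\label{sec:conclusions}

For a multistage job with independent service times of finite mean and
terminating Markovian routing among finitely many stages, the Gittins index is
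an explicit function of the routing, the discount rate and the index functions
of the stages. This function is monotone, and its worst-case sensitivity to
relative changes in the stage indexes is given exactly by (\ref{eq:kappa}). All
of these results come from one Volterra equation, which also shows that no
information is lost in passing from a service time distribution to its index
function.

The results are structural. When the distributions are available, we do not
claim that our formulas are faster to evaluate than the method of \cite{Scu18}.
Two questions remain for further work. One is to describe intrinsically which
functions are index functions. The other is to treat routing that depends on the
service time of the stage just completed, where Lemma~\ref{lem:sjp} does not
apply.

\newpage

\appendix

\section{Proof of Theorem~\ref{thm:inversion}}
\label{app:inversion}

\paragraph{Proof}
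The proof has two parts.

\vskip 3pt
$1^\circ$
For $0 \le a < \Delta < \omega$, let
\[
m_\Delta(a) = \frac{\int_a^\Delta Y(t,\Delta) \, dt}{Y(a,\Delta)}, \qquad
m(a) = \frac{\int_a^\omega u(t) \, dt}{u(a)}.
\]
Consider the distribution of $S - a$ given $S > a$. Its functions $u$ and $p$
are $t \mapsto u(a+t)/u(a)$ and $t \mapsto (p(a+t) - p(a))/u(a)$, so its index
function is $t \mapsto G(a+t)$. Its function $B$, evaluated at $\Delta - a$, is
therefore $m_\Delta(a)$. Lemma~\ref{lem:AB}(i) for this distribution gives
\begin{equation}
m_\Delta(a) \uparrow m(a) \quad \hbox{as $\Delta \uparrow \omega$},
\quad \hbox{for every $a \in [0,\omega)$}.
\label{eq:m-limit}
\end{equation}

\vskip 3pt
$2^\circ$
The function $a \mapsto \log \int_a^\Delta Y(t,\Delta) \, dt$ is locally
Lipschitz on $[0,\Delta)$, and its derivative is $-1/m_\Delta(a)$ almost
everywhere. Integrating from $0$ to $a$ gives the first of the identities
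\[
\begin{split}
\frac{Y(a,\Delta)}{Y(0,\Delta)} &= \frac{m_\Delta(0)}{m_\Delta(a)}
\exp\Big( -\int_0^a \frac{dt}{m_\Delta(t)} \Big), \\
u(a) &= \frac{m(0)}{m(a)} \exp\Big( -\int_0^a \frac{dt}{m(t)} \Big).
\end{split}
\]
The second follows in the same way from $\log \int_a^\omega u(t) \, dt$.

Fix $\Delta_0 \in (a,\omega)$. For $\Delta \ge \Delta_0$ and $t \le a$, the
monotonicity in (\ref{eq:m-limit}) and the bound $Y \ge 1$ give
\[
\frac{1}{m_\Delta(t)} \le \frac{1}{m_{\Delta_0}(t)}
\le \frac{\sup_s Y(s,\Delta_0)}{\Delta_0 - a} < \infty.
\]
By (\ref{eq:m-limit}) and dominated convergence,
$Y(a,\Delta)/Y(0,\Delta) \to u(a) = e^{-\alpha a} P\{S > a\}$. This is
(\ref{eq:inversion}). For ages outside the domain of $G$, we have
$P\{S > a\} = 0$, so $G$ determines the whole distribution.
\hfill $\Box$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Proof}
{\em (i)}
Fix $r > 0$ and let $x = x(r)$ be as in Lemma~\ref{lem:sjp}. For given
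$\Delta_1,\ldots,\Delta_J$, we have $d \in [0,1]^J$ by Lemma~\ref{lem:AB}(i).
Define
\[
\delta_k = V_k(x_k) - (d_k x_k - t_k).
\]
By (\ref{eq:V-index}), $\delta_k \ge 0$, and a suitable choice of $\Delta_k$
makes $\delta_k$ as small as we wish. Equation~(\ref{eq:fixed-point}) reads
$x = rc + Q(Dx - t + \delta)$, so that
\[
x = r \Phi(d) - \Theta(d,t) + (I - QD)^{-1} Q \delta.
\]
The last term lies between $0$ and $(I - Q)^{-1} Q \delta$. Hence
\[
x_j(r) = \sup_{\Delta_1,\ldots,\Delta_J} \big( r \Phi_j(d) - \Theta_j(d,t) \big).
\]
By (\ref{eq:criterion}), $r G(j,a) > 1$ holds if and only if
$r \Phi_j(d) > 1/G_j(a) + \Theta_j(d,t)$ for some choice of the $\Delta_k$. The
latter says that $r$ times the right hand side of (\ref{eq:main}) exceeds $1$.
Since $r > 0$ is arbitrary, (\ref{eq:main}) follows.

\vskip 3pt
{\em (ii)}
Substitute (\ref{eq:V-index}) in (\ref{eq:fixed-point}) and apply
Lemma~\ref{lem:sjp}.

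\vskip 3pt
{\em (iii)}
For a sequential job, (\ref{eq:fixed-point}) says that $x_J = r$ and
$x_{k-1} = V_k(x_k)$. By (\ref{eq:V-index}), for $j < k \le J$,
\[
\begin{split}
x_{k-1} > \frac{1}{g_{k-1}}
\quad &\Longleftrightarrow \quad
x_k A_k(\Delta) > \frac{1}{g_{k-1}} + B_k(\Delta) \; \hbox{ for some $\Delta$} \\
&\Longleftrightarrow \quad x_k > \frac{1}{g_k}.
\end{split}
\]
Chaining these equivalences with (\ref{eq:criterion}) shows that
$r G(j,a) > 1$ if and only if $r g_J > 1$. Hence $G(j,a) = g_J$.
\hfill $\Box$

\section{Proof of Theorem~\ref{thm:comparison}}
\label{app:comparison}

\paragraph{Proof}
We prove claims (iii), (i) and (ii), in this order.

\vskip 3pt
$1^\circ$
Let $d \in (0,1)^J$ and $N = (I - QD)^{-1}$. Differentiating
$\Phi = c + QD\Phi$ gives
\[
d_k \frac{\partial \Phi_j}{\partial d_k} = (NQD)_{jk} \, \Phi_k.
\]
Give each path of stages the weight obtained by multiplying the entries of $QD$
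along it. Then $(NQD)_{jk}$ is the total weight of the paths of positive length
from $j$ to $k$. Let $f_{jk}$ be the total weight of those that do not visit $k$
at an intermediate step. Splitting a path at its first entrance to $k$ after
the start, we get
\[
(NQD)_{jk} = f_{jk} N_{kk}, \qquad f_{jk} \Phi_k \le \Phi_j.
\]
The inequality holds because $f_{jk} \Phi_k$ is the part of the sum
$\Phi_j = \sum_{n \ge 0} ((QD)^n c)_j$ that comes from paths entering $k$ after
the start. Therefore
\[
\frac{\partial \log \Phi_j}{\partial \log d_k} \le N_{kk} \le n_k.
\]
Integrating from $zd$ to $d$, one coordinate at a time, gives
$\Phi_j(zd)/\Phi_j(d) \ge \prod_k z_k^{n_k}$. For sequential jobs,
$\Phi_j(d) = \prod_{k > j} d_k$. This proves (iii). In particular,
$\kappa_j(z) > 0$.

\vskip 3pt
$2^\circ$
Write $\kappa = \kappa_j(z)$. By continuity,
$z_j \Phi_j(zd) \ge \kappa \Phi_j(d)$ for all $d \in [0,1]^J$. Let $r > 0$
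satisfy $r \kappa G(j,a) > 1$. By Theorem~\ref{thm:main}(i), there are
$d_k = A_k(\Delta_k)$ and $t_k = B_k(\Delta_k)$ such that
$r \kappa \Phi_j(d) > 1/G_j(a) + \Theta_j(d,t)$. Consequently,
\begin{equation}
r \Phi_j(zd) > \frac{1}{z_j G_j(a)} + \frac{\Theta_j(d,t)}{z_j}
\ge \frac{1}{\tilde G_j(a)} + \Theta_j(d,t).
\label{eq:step}
\end{equation}
By Lemma~\ref{lem:comparison} and (\ref{eq:V-index}),
$\tilde V_k(x) \ge V_k(z_k x) \ge z_k d_k x - t_k$ for all $x \ge 0$. So the
solution $\tilde x = \tilde x(r)$ of (\ref{eq:fixed-point}) for the second job
satisfies
\[
(I - Q \, \mathrm{diag}(zd)) \, \tilde x \ge rc - Qt.
\]
The inverse of the matrix on the left is nonnegative, and therefore
\[
\tilde x \ge r \Phi(zd) - \Theta(zd,t) \ge r \Phi(zd) - \Theta(d,t).
\]
With (\ref{eq:step}), this gives $\tilde x_j > 1/\tilde G_j(a)$. By
(\ref{eq:criterion}), $r \tilde G(j,a) > 1$. Since this holds for every $r$ with
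$r \kappa G(j,a) > 1$, claim (i) follows.

\vskip 3pt
$3^\circ$
Fix $d \in (0,1)^J$ and let $0 < \epsilon < 1$. Define the first job by
\[
P\{S_k = \epsilon + n/\epsilon\} = d_k (1 - d_k)^n, \quad n = 0,1,\ldots,
\]
and the second job in the same way with $z_k d_k$ in place of $d_k$. The
function
\[
\rho(s) = \frac{e^{-\alpha s}}{\int_0^s e^{-\alpha t} \, dt}, \quad s > 0,
\]
decreases to $0$.

Let $s \le 1/\epsilon$ be the distance from age $a$ to the first atom strictly
above $a$. In (\ref{eq:Gj}), it suffices to let $b$ be an atom or $\infty$. For
$b = a + s$ the ratio is $d_k \rho(s)$. For the later choices it is a weighted
mean of $d_k \rho(s)$ and $d_k \rho(1/\epsilon)$. Hence $G_k(a) = d_k \rho(s)$,
and so $\tilde G_k = z_k G_k$ at all ages. At the age
$a_\epsilon = \epsilon + 1/\epsilon - 1$, we have
$G_j(a_\epsilon) = d_j \rho(1)$.

Fix $r > 0$ and let $\epsilon \to 0$. Eventually
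$G_k(\epsilon) = d_k \rho(1/\epsilon) \le 1/r$ for all $k$. By
Lemma~\ref{lem:basic}(ii), the maximum in (\ref{eq:V}) is then attained in
$[0,\epsilon]$ for all $x \le r$, so that
\[
V_k(x) = \max\{0, \, x d_k e^{-\alpha\epsilon} - w_k(\epsilon)\} \to d_k x
\]
uniformly on $[0,r]$. Since $x(r) \in [0,r]^J$, Equation~(\ref{eq:fixed-point})
gives $(I - QD) x(r) \to rc$, that is, $x(r) \to r \Phi(d)$. By
(\ref{eq:criterion}), the inequality $r G(j,a_\epsilon) > 1$ eventually holds if
$r \Phi_j(d) d_j \rho(1) > 1$, and it eventually fails if
$r \Phi_j(d) d_j \rho(1) < 1$. As $r$ is arbitrary,
\[
G(j,a_\epsilon) \to d_j \rho(1) \Phi_j(d).
\]
The same argument applies to the second job, and so
\[
\frac{\tilde G(j,a_\epsilon)}{G(j,a_\epsilon)} \to
z_j \frac{\Phi_j(zd)}{\Phi_j(d)}.
\]
Taking the infimum over $d$ proves (ii).
\hfill $\Box$

\section{Examples}
\label{app:examples}

In all three examples, $\alpha = 0$.

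\begin{example}
\label{ex:check}
{\rm
We recompute Example~1 of \cite{Aal21} from the index functions. The job has two
stages in sequence, and each takes time $1$ or $4$ with equal probability. Thus
$G_k(a) = 1/(2 - 2a)$ on $[0,1)$ and $G_k(a) = 1/(4 - a)$ on $[1,4)$. Age $1$ is
a record age, and $G_k$ is increasing on each of the two intervals. By
(\ref{eq:Y-increasing}) and (\ref{eq:record-Y}),
\[
Y_2(0,\Delta) =
\begin{cases}
2 - \sqrt{1 - \Delta}, & 0 \le \Delta \le 1, \\
2 + 2 \log \frac{3}{4 - \Delta}, & 1 \le \Delta < 4.
\end{cases}
\]
The point $(A_2,B_2)$ moves along a segment from $(0,0)$ to $(1/2,1)$, and then
along a second segment towards $(1,5/2)$. The ratio in
(\ref{eq:main-sequential}) is monotone on each segment. With $R = 1/G_1(a)$, we
obtain
\[
G(1,a) = \max\Big\{ \frac{1/2}{R + 1}, \, \frac{1}{R + 5/2} \Big\}.
\]
For $a = 0,1,2,3$, this gives $2/9$, $2/11$, $2/9$ and $2/7$, in agreement with
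\cite{Aal21}.
}
\end{example}

\begin{example}
\label{ex:cross}
{\rm
Let $S_2$ have hazard rate $1/2$ on $[0,1)$. Let $\tilde S_2$ have no mass below
$1$ and an atom of size $1/2$ at $1$. After age $1$, both have hazard rate
$1/10$. On $[0,1)$,
\[
G_2(a) = \frac12 \le \frac{1}{2 - 2a} = \tilde G_2(a),
\]
and both indexes equal $1/10$ from age $1$ on. The distribution functions cross,
since $P\{\tilde S_2 > a\} > P\{S_2 > a\}$ for $0 < a < 1$, whereas
$P\{\tilde S_2 > 1\} = 1/2 < e^{-1/2} = P\{S_2 > 1\}$.

We have $Y_2(0,1) = e^{1/2}$ and $\tilde Y_2(0,1) = 2$. For a sequential
two-stage job in a state with $G_1(a) = 1$, Equation~(\ref{eq:main-sequential})
gives
\[
G(1,a) = \frac{1 - e^{-1/2}}{3 - 2e^{-1/2}} \approx 0.220, \qquad
\tilde G(1,a) = \frac14.
\]
These values are ordered as Theorem~\ref{thm:comparison} requires. Note that
$\gamma_2(0,t) = \tilde\gamma_2(0,t)$ for all $t$. So the running minimum from
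age $0$ of the index of a later stage does not determine the index of the job.
}
\end{example}

\begin{example}
\label{ex:nonlocal}
{\rm
The constant service time $S = 2$ has index $1/(2 - a)$. Now let
\[
P\{\tilde S > a\} = \frac{1 + \log(2 - a)}{1 + \log 2}, \quad 0 \le a \le 1,
\]
with hazard rate $1/10$ after age $1$. On $[0,1)$ the hazard rate of $\tilde S$
is increasing and exceeds $1/10$. For $a < 1$, the supremum in (\ref{eq:Gj}) is
therefore attained at $b = 1$, and
\[
\tilde G(a) = \frac{\log(2 - a)}{\int_a^1 (1 + \log(2 - t)) \, dt}
= \frac{1}{2 - a}.
\]
The two index functions agree on $[0,1)$, but the two distribution functions
differ at every point of $(0,1)$. Hence the term $P\{S_k \le \Delta\}$ in
(\ref{eq:known}), unlike $A_k(\Delta)$, is not determined by the values of $G_k$
up to age $\Delta$.
}
\end{example}

\end{document}
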